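\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\Id}{\mathbf{I}}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}
\title{Unlimited Sampling Beyond Modulo Achieves Capacity for Flat-Spectrum Gaussian Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A nonlinear operator placed before an analog-to-digital converter (ADC) allows it to acquire signals far beyond its dynamic range. Modulo folding is the usual choice, but many other responses are possible, and they differ in their robustness to noise. In this paper, we determine the best achievable accuracy for a stationary Gaussian signal with a flat bandlimited spectrum and variance $\sigma^2$, sampled at $L$ times the Nyquist rate. The ADC is modeled as a memoryless channel with capacity $0<C<\infty$ nats. By Shannon's bound, no encoder achieves a mean-squared error below $\sigma^2e^{-2LC}$. We show that a time-invariant memoryless operator, with no dither, feedback, or side information, attains this bound up to a factor independent of $L$ and $\sigma$, provided that finitely many input levels achieve the capacity. This covers additive Gaussian noise and ideal quantizers of every bit depth, including one bit. Without this condition, the optimal exponent $2C$ is still attained. Under Gaussian noise, we further show that the modulo operator has a strictly smaller exponent. The operator is obtained by random coding, and the signal is recovered by an exhaustive search over a window whose length is polynomial in $L$.
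\end{abstract}

\section{Introduction}
An analog-to-digital converter (ADC) accepts inputs only in a bounded range, and its outputs are quantized and noisy. Both limitations can be traded against speed, since a bandlimited signal sampled at $L$ times the Nyquist rate provides $L$ measurements per degree of freedom. Sampling faster is costly, and so is analog processing before the sampler. It is therefore useful to know how much accuracy a simple front end can extract from a given oversampling factor $L$.

A widely studied front end is the modulo operator, which folds the signal into the range of the ADC. Bhandari et al. \cite{bkr} developed it into the framework of unlimited sampling, and Romanov and Ordentlich \cite{ro} recovered bandlimited signals from noiseless modulo samples at every rate above Nyquist. Romero and Shafkulovska \cite{rs} showed that this recovery is unstable without an a priori bound on the signal and stable under an energy bound. Other recent work treats folded and clipped frame measurements \cite{afrt} and folding by general lattices \cite{ke}. In these works the type of nonlinearity is given in advance.

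Azar, Mulleti, and Eldar \cite{ame} made the nonlinearity a design variable. Their operator is invertible inside the range of the ADC and arbitrary outside it. They proved that, without noise, every such operator identifies finite-energy bandlimited signals above the Nyquist rate. This guarantee does not distinguish between responses. Their experiments do: they use five times more oversampling for clipping than for modulo. This raises the question of which response is best when the ADC is noisy, and how good it can be.

Information theory supplies a benchmark. If the ADC has capacity $C$ nats per sample, then a flat-spectrum Gaussian signal of variance $\sigma^2$ cannot be recovered with mean-squared error (MSE) below $\sigma^2e^{-2LC}$ \cite{goblick}. The standard ways to approach this bound for $L>1$ use encoders with memory, such as long source and channel codes, or prediction combined with high-dimensional lattices \cite{kz}. Sigma-delta modulators obtain exponential accuracy from a noiseless feedback loop \cite{dgk}. Encoding each Nyquist sample separately is not enough in general. On a very noisy channel, the MSE exponent of a single parameter is at most about $C/2$, rather than $2C$ \cite{merhav}.

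There is also evidence that memoryless maps can act as codes. Boufounos \cite{bouf} obtained exponential accuracy by applying a quantizer with disconnected cells to dithered random projections. Fyodorov \cite{fyodorov} studied random nonlinear encodings by the replica method. Zhidkov \cite{zhidkov} argued, with numerical support, that a multicarrier data signal passed through a strong memoryless nonlinearity behaves like a random code. The closest result for bandlimited signals is due to Ordentlich et al. \cite{oth}. They showed that a dithered modulo quantizer without channel noise comes within a constant number of bits \emph{per sample} of the rate-distortion function. This loss amounts to a factor in the MSE that is exponential in $L$, and the MSE is conditioned on the absence of unwrapping errors.

In summary, these results either need an encoder with memory, or use other measurement models, or lose in the exponent. To the best of our knowledge, it has not been known whether a static nonlinearity can use the full capacity of a noisy ADC.

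In this paper, we show that it can for flat-spectrum Gaussian signals. For every memoryless ADC with $0<C<\infty$, the best static operator has MSE exponent $2C$. If finitely many input levels achieve the capacity, then its MSE is within a constant factor of $\sigma^2e^{-2LC}$ for all $L$. The loss is thus a constant number of bits \emph{per Nyquist interval}. The MSE includes all decoding failures, and the decoder needs no unfolded samples to start from. At high dynamic range, the operator can be chosen in the class of \cite{ame}. We also show that modulo folding is exponentially suboptimal under Gaussian noise. These are results on fundamental limits. The constant is not optimized, and the decoder is not computationally efficient.

Section~\ref{sec:problem} describes the model. Section~\ref{sec:theory} states the main result, and Section~\ref{sec:algo} presents the operator and the recovery algorithm. Section~\ref{sec:mod} gives the comparison with modulo sampling. The proofs follow the conclusion, in the appendices.

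Our notation is as follows. Logarithms are natural, and $\sinc(t)=\sin(\pi t)/(\pi t)$. Time is measured in Nyquist intervals, and $g[n]=g(n/L)$. A function \emph{of type} $\omega$ is an entire function of exponential type at most $\omega$ that is real on $\mathbb R$. For a set $A$ of indices, $g|_A$ is the vector of the samples in $A$, $\|g\|_A$ is its Euclidean norm, and $\|g\|=\|g\|_{\mathbb Z}$. The principal submatrix of $\Sigma$ indexed by $A$ is $\Sigma_A$, and $\Id$ is the identity. The modulo operator is $\mathcal M_\lambda(x)=((x+\lambda)\bmod 2\lambda)-\lambda$.

\section{Problem Statement}\label{sec:problem}
\subsection{Preliminaries}
An \emph{operator} is a measurable map $\mathcal G_\lambda:\mathbb R\to[-\lambda,\lambda]$, applied to the instantaneous value of the signal. It belongs to the class of \cite{ame} if its restriction to $[-\lambda,\lambda]$ is continuous and invertible.

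The ADC is a memoryless channel $W$ with inputs in $[-\lambda,\lambda]$ and an arbitrary output alphabet. Given the signal $f$, its outputs are independent, with
\begin{equation}\label{eq:model}
Y_n\sim W\big(\cdot\,\big|\,\mathcal G_\lambda(f[n])\big),\qquad n\in\mathbb Z .
\end{equation}
This describes quantization, additive noise, and random bit errors. As in \cite{ame}, the noise enters after the operator.

Let $\MI(P)$ be the mutual information across $W$ under the input law $P$, and let $C=\sup_P\MI(P)$. We assume throughout that $0<C<\infty$. By quantizing the output and applying Carath\'eodory's theorem, one may restrict the supremum to finitely supported laws. It is attained by such a law for additive Gaussian noise \cite{smith}. The same holds whenever the output alphabet is finite and the set of vectors $W(\cdot|x)$ is closed.

\subsection{Problem Formulation}
Let $f$ be a centered stationary Gaussian process with covariance $\sigma^2\sinc(t-t')$, so that its spectrum is flat on $[-\pi,\pi]$. Let $L\ge1$ be real. A \emph{decoder} with window $N$ is a measurable rule
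\[
\hat f(t+n/L)=\mathcal D(t,Y_{n-N},\dots,Y_{n+N}),\qquad 0\le t<1/L,\quad n\in\mathbb Z .
\]
Let $\MSE(\mathcal G_\lambda,L)$ be the infimum, over all windows and decoders, of the time average of $\E|\hat f(t)-f(t)|^2$. We wish to determine
\[
\MSE^\star(L)=\inf_{\mathcal G_\lambda}\MSE(\mathcal G_\lambda,L).
\]
The operator may be designed for $W$, $L$, and $\sigma$. It is then fixed for all time and is known to the decoder.

\section{Theoretical Guarantees}\label{sec:theory}
The next theorem gives a lower and an upper bound on the error. The lower bound is classical \cite{goblick}. The upper bound is the main contribution of this paper.

\begin{thm}[Coding theorem for static operators]\label{thm:main}
Let the flat-spectrum Gaussian signal $f$ be observed through \eqref{eq:model}.
\begin{enumerate}
\item[(a)] If $P_{\mathcal G}$ is the law of $\mathcal G_\lambda(f(0))$, then
$\MSE(\mathcal G_\lambda,L)\ge\sigma^2e^{-2L\MI(P_{\mathcal G})}\ge\sigma^2e^{-2LC}$.
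\item[(b)] Let $P$ be a finitely supported input law with $R=\MI(P)>0$. There is a constant $K$, depending only on $W$ and $P$, with the following property. For all $L\ge1$ and $\sigma>0$, there are an operator and a decoder with window $N\le L^{10}$ such that
\[
\E|\hat f(t)-f(t)|^2\le K\sigma^2e^{-2LR}\qquad\text{for all }t\in\mathbb R .
\]
On $|x|\le\sigma e^{-LR}$, the operator may be required to equal any given measurable map into $[-\lambda,\lambda]$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Taking $\MI(P)$ equal or close to $C$ gives the following.

\begin{cor}\label{cor}
In the same setting, $\lim_{L\to\infty}L^{-1}\log\big(\sigma^2/\MSE^\star(L)\big)=2C$. If a finitely supported law achieves the capacity, then
\[
\sigma^2e^{-2LC}\le\MSE^\star(L)\le K\sigma^2e^{-2LC}\qquad\text{for all }L\ge1,
\]
where $K$ depends only on the ADC.
\end{cor}

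Shannon's bound also applies to encoders with memory. Under the finite-support condition, such encoders can therefore gain only a bounded number of decibels over a static operator, however large $L$ is. For an ideal $b$-bit ADC, $\MSE^\star(L)$ has the exact order $\sigma^24^{-bL}$, even for $b=1$.

The result also describes the largest possible extension of the dynamic range. Suppose that $P$ achieves the capacity. For $\sigma\ge\lambda e^{LC}$, the operator may be the identity on $[-\lambda,\lambda]$, so it lies in the class of \cite{ame}. Thus a signal with $\sigma=\lambda e^{LC}$ is recovered with root-mean-square error $O(\lambda)$. By part (a), this accuracy is impossible once $\sigma/(\lambda e^{LC})\to\infty$.

\section{A Capacity-Achieving Operator and Recovery Algorithm}\label{sec:algo}
Fix $P$ and $R$ as in Theorem~\ref{thm:main}(b), and let $L$ be large. We choose the unit of signal amplitude so that
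\begin{equation}\label{eq:scale}
L\sigma=e^{LR-\gamma},
\end{equation}
where the constant $\gamma>0$ is the rate that is given up per Nyquist interval. In these units, the target is an error of order $1/L$.

\subsection{The Operator}
For $k\in\mathbb Z$, draw a \emph{breakpoint} $\theta_k$ uniformly from $[k,k+1)$ and a \emph{label} $X_k$ from $P$, all independently. The $k$th \emph{cell} is $[\theta_k,\theta_{k+1})$, and its length is less than $2$. With $q(x)$ the index of the cell that contains $x$, set
\begin{equation}\label{eq:op}
\mathcal G_\lambda(x)=X_{q(x)} .
\end{equation}
The randomness serves only to show that one good operator exists. A quantized modulo operator also has the form \eqref{eq:op}, with equal cells and periodic labels. We call $(q(g[n]))_{n\in A}$ the \emph{pattern} of a function $g$ on $A$.

\subsection{The Recovery Algorithm}
Let $N=\lfloor L^{10}\rfloor$, $\Omega=\{-N,\dots,N\}$, and $\delta=e^{-3LR}$. Let $\mathcal B$ be the set of functions $g$ of type $\pi(1+1/L)$ such that
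\begin{equation}\label{eq:class}
\|g\|_\infty\le L\sigma,\qquad \|g\|_I^2\le(12R+2)\sigma^2L^2
\end{equation}
for every interval $I\subset\Omega$ of at most $L^2$ samples. In particular, $\mathcal B$ contains all functions of type $\pi$ that are bounded by $\sigma$. A function $g\in\mathcal B$ is \emph{admissible} if each $g[n]$, $n\in\Omega$, is farther than $\delta$ from all breakpoints.

Let $Q=\sum_xP(x)W(\cdot|x)$. For $x$ in the support of $P$, let $\Lambda(x,y)\in[0,1/P(x)]$ be the density of $W(\cdot|x)$ with respect to $Q$. Define
\[
\iota(x,y)=\log\big((1-1/L)\Lambda(x,y)+1/L\big),\qquad R_L=\E\,\iota(X,Y),
\]
where $X\sim P$ and $Y\sim W(\cdot|X)$. Then $R_L\ge R-2/L$. An admissible $g$ is \emph{accepted} if
\begin{equation}\label{eq:test}
\sum_{n\in I}\iota(X_{q(g[n])},Y_n)\ge R_L|I|-\kappa\big(\sqrt{L|I|}+L\big)\quad\text{for every interval }I\subset\Omega,
\end{equation}
where $\kappa$ is a constant. This is classical threshold decoding, applied on all intervals at once. Accepted functions are compared by the local score
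\begin{equation}\label{eq:score}
\sum_{|j|\le L^4}w_j\sum_{n\in T_j}\Lambda(X_{q(g[n])},Y_n),\qquad w_j=e^{-\sqrt{|j|}},\quad T_j=\{n:j\le n/L<j+1\}.
\end{equation}

\begin{algorithm}[h]
\caption{Recovery on $[0,1]$ from the noisy nonlinear samples}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $(Y_n)_{n\in\Omega}$, the breakpoints, and the labels
\State Choose one admissible function for each pattern on $\Omega$ that admissible functions realize
\State Discard the functions that violate \eqref{eq:test}
\State \textbf{Output:} a remaining function $\hat f$ that maximizes \eqref{eq:score}, or $\hat f=0$ if none remains
\end{algorithmic}
\end{algorithm}

There are finitely many patterns, and \eqref{eq:test} and \eqref{eq:score} depend only on the pattern. The representatives can be taken from a fixed countable subset of $\mathcal B$ that is dense for locally uniform convergence. This makes Algorithm~\ref{alg} measurable in all its inputs.

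\subsection{Guarantee for an Individual Signal}
The algorithm does not need a Gaussian input. It works for any signal in $\mathcal B$ whose sample values rarely repeat.

\begin{thm}[Recovery guarantee]\label{thm:ind}
There are constants $\kappa,\gamma,K_1,L_0$, depending only on $W$ and $P$, such that the following holds for $L\ge L_0$. Fix $f\in\mathcal B$ and a set $\mathcal E\subset\Omega$ of at most four indices, and assume that
\begin{equation}\label{eq:sep}
|f[n]-f[n']|>L\qquad\text{for all distinct }n,n'\in\Omega\setminus\mathcal E .
\end{equation}
Let $Y_n$ follow \eqref{eq:model} and \eqref{eq:op} for $n\notin\mathcal E$, and let it be arbitrary for $n\in\mathcal E$. Then, on average over the operator and the noise, the output of Algorithm~\ref{alg} satisfies
\[
\E\sup_{0\le t\le1}|\hat f(t)-f(t)|^2\le K_1L^{-2}=K_1e^{2\gamma}\sigma^2e^{-2LR}.
\]
\end{thm}
\begin{proof}
See Appendices~\ref{app:lem} and \ref{app:ind}.
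\end{proof}

By \eqref{eq:scale}, the separation in \eqref{eq:sep} is an exponentially small fraction of $\sigma$. Some condition of this kind is needed. With a constant input and an ideal $b$-bit ADC, a static operator reveals only $b$ bits in total.

The reason for the result is as follows. Bandlimited functions generate about $\log(L\sigma)=LR-\gamma$ nats of patterns per Nyquist interval, while the ADC supplies $LR$ nats. A margin of only $\gamma$ cannot by itself overcome the fluctuations of the noise. However, a bandlimited function cannot move quickly between being wrong and being right. We show that each return from a long error burst removes of the order of $L^2$ nats from the number of competing patterns. The band limitation thus plays the role of the memory in a convolutional code. It makes large errors so rare that they do not affect the order of the MSE.

\section{Comparison With Modulo Sampling}\label{sec:mod}
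We now consider the Gaussian noise model used in the experiments of \cite{ame}. The modulo operator is allowed an arbitrary input gain and the best possible decoder.

\begin{thm}[Loss of the modulo operator]\label{thm:mod}
Let $f$ be the flat-spectrum Gaussian signal, and let the ADC add independent Gaussian noise of variance $\sigma_v^2>0$. There is a number $C_{\rm mod}<C$ such that, for every gain $a>0$ and every $L\ge1$,
\[
\MSE\big(\mathcal M_\lambda(a\,\cdot),L\big)\ge\sigma^2e^{-2LC_{\rm mod}} .
\]
Moreover, $C_{\rm mod}\le\frac12\log\big(1+\lambda^2/(3\sigma_v^2)\big)$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:mod}.
\end{proof}

By Corollary~\ref{cor}, the error of modulo sampling exceeds $\MSE^\star(L)$ by a factor exponential in $L$ at every noise level. As $\lambda/\sigma_v\to0$, we have $C\sim\lambda^2/(2\sigma_v^2)$, so $\limsup C_{\rm mod}/C\le1/3$. In the limit of high accuracy followed by strong noise, modulo sampling therefore needs at least three times the sampling rate of the best static operator. The theorem concerns the plain modulo operator and does not cover modulo combined with a compander.

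\section{Conclusion}
For flat-spectrum Gaussian signals, we found the best error exponent that a static nonlinearity can achieve in front of a memoryless ADC. It equals Shannon's exponent for unrestricted encoders. When finitely many levels achieve the capacity, the two errors agree up to a constant factor. Under Gaussian noise, the freedom to choose the response outside the range of the ADC thus gives an exponential improvement over modulo folding. Explicit operators with efficient decoders, and the best value of the constant, remain open.

\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
In all appendices, $c$ denotes a positive constant that depends only on $W$ and $P$ and may change from line to line. A constant $c_\beta$ may also depend on a parameter $\beta$ introduced below. Neither depends on $\gamma$ or $L$, and $L$ is taken large after all other parameters are fixed. An event is \emph{negligible} if its probability is at most $L^c\delta$. An error of size $O(e^{LR})$ on a negligible event contributes $o(L^{-2})$ to the MSE.

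\medskip\noindent\emph{Necessary Part:}
For $0\le t<1$, the variables $f(t+1),\dots,f(t+T)$ are independent $\mathcal N(0,\sigma^2)$. Their estimates depend on at most $LT+2N+2$ outputs. Since the channel is memoryless, these outputs carry at most $(LT+2N+2)\MI(P_{\mathcal G})$ nats about $f$. The Gaussian rate-distortion function \cite{gallager} gives
\[
\frac1T\sum_{k=1}^T\E|\hat f(t+k)-f(t+k)|^2\ge\sigma^2\exp\Big(-\frac{2(LT+2N+2)}{T}\MI(P_{\mathcal G})\Big).
\]
Integrating over $t$ and letting $T\to\infty$ proves (a).

\medskip\noindent\emph{Sufficient Part:}
For bounded $L$, the estimate $\hat f=0$ suffices. Let $L$ be large and use the units \eqref{eq:scale}. Take the operator \eqref{eq:op}, with the prescribed response substituted on $|x|\le\sigma e^{-LR}$. This interval lies in $[-1,1]$.

Almost surely $f$ is of type $\pi$ \cite{belyaev}. We show that $\tilde f(t)=f(t)\sinc(\delta^2t)$ satisfies the hypotheses of Theorem~\ref{thm:ind} outside a negligible event.

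We have $\sup_{[j,j+1]}f^2\le\int_j^{j+1}(2f^2+f'^2)$. By Jensen's inequality, $\sup_{[j,j+1]}|f|/\sigma$ has a sub-Gaussian tail with an absolute constant. Summing over $j$ gives $\Prob(\|\tilde f\|_\infty>L\sigma)\le c\delta^{-2}e^{-L^2/c}$. If $|I|\le L^2$, the covariance matrix of $f|_I$, divided by $L\sigma^2$, has eigenvalues in $[0,1]$ and trace at most $L$. Hence $\E\exp(\|f\|_I^2/(4L\sigma^2))\le e^{L/2}$, and the energy bound in \eqref{eq:class} fails on $I$ with probability at most $\delta$. So $\tilde f\in\mathcal B$ outside a negligible event, and then $|f-\tilde f|\le\delta$ throughout the window.

Call a pair $\{n,n'\}\subset\Omega$ a \emph{conflict} if $|f[n]-f[n']|\le2L$. Call a singleton $\{n\}$ a conflict if $|f[n]|\le1$. Three disjoint conflicts involve at most six distinct sampling instants $t_j$. Let $p_j$ be their Lagrange polynomials, so that $|p_j(t)|\le(1+L|t-t_j|)^5$. For a coefficient vector $a$, the function
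\[
u(t)=\sum_ja_jp_j(t)\sinc\big((t-t_j)/7\big)^7
\]
is of type $\pi$, takes the values $a_j$ at $t_j$, and has $\|u\|_{L^2}\le cL^5\|a\|$. By the reproducing property of the sinc kernel,
\[
\|a\|^2=\Big\langle u,\sum_ja_j\sinc(\cdot-t_j)\Big\rangle\le\|u\|_{L^2}\,\sigma^{-1}\Big(\operatorname{Var}\sum_ja_jf(t_j)\Big)^{1/2}.
\]
Thus the covariance matrix of these samples is at least $\sigma^2L^{-10}\Id/c$. The three linear forms that define the conflicts have disjoint supports, so their joint density is at most $cL^{15}\sigma^{-3}$. By a union bound, the existence of three disjoint conflicts is negligible. Otherwise, let $\mathcal E$ be the union of a maximal family of disjoint conflicts. Then $|\mathcal E|\le4$, the function $\tilde f$ satisfies \eqref{eq:sep}, and the prescribed response is used only on $\mathcal E$.

Given such an $f$, it is negligible that a breakpoint separates $f[n]$ from $\tilde f[n]$ for some $n\in\Omega$. Outside this event, the two signals give the same ADC inputs off $\mathcal E$, and we apply Theorem~\ref{thm:ind} to $\tilde f$. The excluded events contribute $o(L^{-2})$, because $|\hat f|\le e^{LR}$ and $\sup_{[0,1]}|f|$ has the tail bound above. Therefore
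\[
\E\sup_{[0,1]}|\hat f-f|^2\le(2K_1+1)L^{-2}=(2K_1+1)e^{2\gamma}\sigma^2e^{-2LR}.
\]
Some realization of the breakpoints and labels satisfies the same bound. Fix it, and apply the decoder to every shifted window. Stationarity gives (b).\hfill$\square$

\section{Auxiliary Lemmas}\label{app:lem}
Fix $f$ and $\mathcal E$ as in Theorem~\ref{thm:ind}. The function $f$ is admissible except with probability at most $2\delta|\Omega|$. Until Step 4 of Appendix~\ref{app:ind}, we condition on breakpoints for which it is admissible. Write $q_n=q(f[n])$, and let $\mathcal V=\{q_n:n\in\Omega\}$ be the set of cells visited by $f$. The set of admissible functions does not depend on the labels or the noise.

The same labels are used at all times, so a wrong candidate may reuse cells that $f$ visits at other instants. The first lemma handles this dependence.

\begin{lem}\label{lem:prob}
Let $p:A\to\mathbb Z$ be fixed, where $A\subset\Omega$. Let $a$ be the number of $n$ with $p(n)=q_n$, and put $\iota(p)=\sum_{n\in A}\iota(X_{p(n)},Y_n)$. For $x\ge1$:
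\begin{enumerate}
\item[(a)] $\Prob\big(\iota(p)>R_La+c(\sqrt{|A|x}+x)\big)\le5e^{-x}$.
\item[(b)] If $p$ takes no value in $\mathcal V$, then $\Prob(\iota(p)>x+c)\le e^{-x}$.
\end{enumerate}
Moreover, if $\kappa$ is a large enough constant, then $f$ is accepted outside a negligible event.
\end{lem}
\begin{proof}
We have $-\log L\le\iota\le c$, $\E e^{-\iota(X,Y)}\le2$, and $\int e^{\iota(x,y)}Q(dy)=1$. The indices in $\mathcal E$ contribute between $-4\log L$ and $c$, so we may drop them. The remaining $q_n$ are distinct. Hence the pairs $(X_{q_n},Y_n)$ are independent copies of $(X,Y)$ and are independent of all other labels. The variable $\iota(X,Y)$ is subexponential uniformly in $L$. By Bernstein's inequality, a sum of $k$ copies differs from $kR_L$ by more than $c(\sqrt{kx}+x)$ with probability at most $2e^{-x}$. Taking $x=3LR$ proves the last claim.

In (b), given the labels $X_{p(n)}$, the $Y_n$ are independent with law $Q$. So the exponential of the sum has mean one, and Markov's inequality applies.

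In (a), Bernstein's inequality handles the indices with $p(n)=q_n$. For every other index, draw an edge from $q_n$ to $p(n)$. Each vertex has out-degree at most one. Every subgraph therefore has a vertex of degree at most two, and the graph has a proper $3$-coloring. Group the indices by the color of $q_n$. Within a group, no $p(n)$ equals any $q_{n'}$. The argument for (b) shows that the sum over a group exceeds $x$ with probability at most $e^{-x}$.
\end{proof}

We fix such a $\kappa$. The next lemma bounds the local dimension of bandlimited functions. Its second part uses the expansion of Helms and Thomas \cite{ht}.

\begin{lem}\label{lem:dim}
For each time interval of length $\tau$, there is a space of dimension $D$ that approximates every function of type $\pi(1+2/L)$ bounded by $e^{LR}$ to within $\delta^2$ on the interval. One may take
\begin{enumerate}
\item[(a)] $D\le cL/\log(eL/\tau)$ if $1\le\tau\le L$;
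\item[(b)] $D\le(1+1/\log L)\tau+cL\log L$ for every $\tau$.
\end{enumerate}
Given $T$ comparisons of the form $g[n]\gtrless\theta_k$, with $n\in\Omega$ in the interval, admissible functions realize at most $(T+1)^D$ joint outcomes.
\end{lem}
\begin{proof}
By Bernstein's inequality for derivatives, the Taylor polynomial of degree $D-1$ has error at most $e^{LR}(2\pi e\tau/D)^D$. If $D=\lceil cL/\log(eL/\tau)\rceil$ with $c$ large, then $\log(D/(2\pi e\tau))\ge\frac12\log(eL/\tau)$, and the error is at most $\delta^2$. This proves (a).

For (b), put $r=1+1/\log L$, $\epsilon=1/(2\log L)$, and $k=\lceil8LR\rceil$. The sampling theorem at rate $r$, applied to $g(\cdot)\sinc(\epsilon(t-\cdot)/k)^k$, gives
\[
g(t)=\sum_jg(j/r)\,\sinc\big(\epsilon(t-j/r)/k\big)^k\sinc(rt-j).
\]
The terms with $|t-j/r|\ge k/\epsilon$ sum to at most $c(k/\epsilon)e^{LR}\pi^{-k}\le\delta^2$. Keep the terms with $j/r$ within $k/\epsilon$ of the interval.

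An admissible function and its approximation give the same outcomes, with strict inequalities. Finally, $T$ hyperplanes cut $\mathbb R^D$ into at most $(T+1)^D$ regions.
\end{proof}

The following is a sampled, local version of Kovrijkine's form of the Logvinenko--Sereda inequality \cite{kov}.

\begin{lem}\label{lem:remez}
There is an absolute constant $c_0$ with the following property. Fix $0<\epsilon\le1/2$, and let $L$ be large and $1\le\tau\le L$. Let $u$ be of type $2\pi$ with $\|u\|_\infty\le2e^{LR}$. Suppose that every closed interval of length $\tau$ within distance $(R+2)L$ of $t_0$ contains at least $\epsilon\tau L$ sampling instants at which $|u|\le2$. Then $|u(t_0)|\le\epsilon^{-c_0\tau}$.
\end{lem}
\begin{proof}
Let $k=\lceil LR\rceil+1$ and $v(t)=u(t)\sinc((t-t_0)/k)^k$. Then $v$ is of type $3\pi$, $|v|\le|u|$ on $\mathbb R$, and $|v(t)|\le1$ for $|t-t_0|\ge k$. Put $A=\|v\|_\infty\ge|u(t_0)|$. We may assume that $A\ge4$. It is then attained at some $t_1$ with $|t_1-t_0|\le k$, and $|v(t_1+z)|\le Ae^{3\pi|z|}$ for complex $z$.

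By Jensen's formula, $v\pm2$ has $O(\tau)$ zeros within distance $\tau$ of $t_1$. So the set $\{t\in[t_1,t_1+\tau]:|v(t)|\le2\}$ has $O(\tau)$ components. It contains $\epsilon\tau L$ sampling instants, so its measure is at least $\epsilon\tau-O(\tau/L)\ge\epsilon\tau/2$.

We use the minimum modulus theorem \cite[Ch.~I, Thm.~11]{levin}. Let $F$ be holomorphic on $|z|\le2e\tau$ with $F(0)=1$, and let $0<\epsilon'\le3e/2$. Then, on $|z|\le\tau$ and outside discs whose radii sum to at most $4\epsilon'\tau$,
\[
\log|F(z)|\ge-\Big(2+\log\frac{3e}{2\epsilon'}\Big)\log\max_{|\zeta|=2e\tau}|F(\zeta)| .
\]
Take $F(z)=v(t_1+z)/v(t_1)$ and $\epsilon'=\epsilon/17$. The discs cannot cover the above set. Hence $2\ge A\exp(-O(\tau\log(1/\epsilon)))$.
\end{proof}

Next we count patterns while losing only a constant factor per dimension. The first step of the proof is a variant of the Sauer--Shelah--Pajor lemma; see \cite{rv} for related counts by coordinate projections.

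\begin{lem}\label{lem:count}
Let $S\subset\Omega$, and let $\mathcal K$ be a set of admissible functions. Suppose that, in the maximum norm, all $g|_S$ with $g\in\mathcal K$ lie within $\delta$ of one subspace of dimension at most $D$, and within $1$ of one ellipsoid $\{x_0+\Sigma^{1/2}y:\|y\|\le r\}$. Then the number of patterns of $\mathcal K$ on $S$ is at most
\[
(20L)^D\,e^{r^2/2+|S|/L}\det(\Id+\Sigma/L)^{1/2}.
\]
\end{lem}
\begin{proof}
Let $A\subset S$ and $k\in\mathbb Z^A$. A finite set of patterns \emph{shatters} $(A,k)$ if it realizes all $2^{|A|}$ choices between $p(n)<k_n$ and $p(n)\ge k_n$, $n\in A$. We claim that the set shatters at least as many pairs as it has elements. This is clear for $S=\emptyset$. For the induction step, slice the set by its last coordinate. Suppose that a pair is shattered by the slices with values $v_1<\dots<v_j$. Then the whole set shatters this pair and its $j-1$ extensions with last threshold $v_2,\dots,v_j$. Summing over pairs proves the claim.

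If $(A,k)$ is shattered, the vectors $g|_A$ meet all open orthants around the point $(\theta_{k_n})_{n\in A}$. By admissibility, so does the projection of the subspace. This projection must then be all of $\mathbb R^A$, so $|A|\le D$. The point also lies in the convex hull of the $g|_A$. Hence the unit cube $\prod_{n\in A}[k_n,k_n+1)$ lies within distance $2$ of the projected ellipsoid. With $B=\Id+\Sigma$, the cube is therefore contained in
\[
\big\{x:(x-x_0|_A)^{\top}B_A^{-1}(x-x_0|_A)\le r^2+4|A|\big\}.
\]
Comparison with a Gaussian integral bounds the volume of this set by $e^{r^2/2+2|A|}(2\pi)^{|A|/2}(\det B_A)^{1/2}$. The cubes are disjoint, so there are at most $20^De^{r^2/2}(\det B_A)^{1/2}$ choices of $k$. By Cauchy--Schwarz,
\[
\sum_{|A|\le D}(\det B_A)^{1/2}\le L^D\Big(\sum_{A\subset S}L^{-|A|}\Big)^{1/2}\Big(\sum_{A\subset S}L^{-|A|}\det B_A\Big)^{1/2}
=L^D(1+1/L)^{|S|/2}\det(\Id+B/L)^{1/2}.
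\]
The result follows from $\det(\Id+B/L)\le(1+1/L)^{|S|}\det(\Id+\Sigma/L)$.
\end{proof}

To estimate the determinant, we use an auxiliary Gaussian sequence. Put
\[
M=L^6,\qquad s=L\sigma^2/M^2,\qquad\alpha=(1+2/L)/L .
\]
Let $\Pi$ be the projection of $\ell^2(\mathbb Z)$ onto the frequencies $[-\pi\alpha,\pi\alpha]$. Its range consists of the sample sequences of finite-energy functions of type $\pi(1+2/L)$. Let $Z$ be the stationary Gaussian sequence with covariance $\Id+s\Pi$. For disjoint sets $A$ and $B$, with $A$ finite, define
\[
\Phi(A|B)=\tfrac12\log\det\operatorname{Cov}(Z_A\,|\,Z_B).
\]
This quantity obeys the chain rule and decreases as $B$ grows. It is nonnegative because $Z$ contains white noise of unit variance. By the Kolmogorov--Szeg\H{o} prediction formula,
\begin{equation}\label{eq:szego}
\Phi_0:=\Phi(\{n\}|\{n':n'<n\})=\frac\alpha2\log(1+s)\le\frac1L\log\frac{\sqrt L\sigma}{M}+\frac cL\le R .
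\end{equation}

Fix $0<\beta<\min(1,R)/3$, and partition $\mathbb Z$ into \emph{blocks} of $m=\lceil\beta L^2\rceil$ consecutive samples. The last lemma shows that samples are hard to predict across a gap of one block.

\begin{lem}\label{lem:gap}
Let $B$ be a set of $b$ samples in a block. Let $A$ be the set of all samples before the preceding block. Then
\[
\Phi(B|A)\ge\Psi(b):=\min\Big\{\frac{\beta Lb}{3},\ \frac{\beta m}{50\log(22m/b)}\Big\},\qquad\Psi(0):=0 .
\]
\end{lem}
\begin{proof}
Assume $b\ge1$. Put $\tau=m/L$, $k=\lfloor\tau\rfloor$, and $d=\min\{b,\lfloor k/(10\log(22m/b))\rfloor\}\ge1$. Choose $B'\subset B$ with $d$ elements whose instants $t_j$ are at least $b/(2dL)$ apart. Then $\prod_{i\ne j}|t_i-t_j|\ge(b/(4eL))^{d-1}$. So their Lagrange polynomials satisfy
\[
|p_j(t)|\le(22m/b)^{d-1}\max(1,|t-t_j|/\tau)^{d-1}\le e^{k/10}\max(1,|t-t_j|/\tau)^{d-1}.
\]
The function $u_j(t)=p_j(t)\sinc((t-t_j)/k)^k$ is of type $\pi$ and is bounded by $e^{k/10}$. Since $\log\pi>1.1$, it is bounded by $e^{-k}(\tau/|t-t_j|)^2$ for $|t-t_j|\ge\tau$, and in particular on $A$. Also $s\ge e^{LR}\ge e^{2.2k}$. For $a\in\mathbb R^{B'}$, the function $u=\sum_ja_ju_j$ therefore satisfies
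\[
u|_{B'}=a,\qquad \|u\|^2/s+\|u\|_A^2\le L^ce^{-2k}\|a\|^2\le e^{-k}\|a\|^2 .
\]
Let $y$ be finitely supported in $A$, and let $V=\operatorname{Var}\langle a-y,Z\rangle\ge\|y\|^2+s\|\Pi(a-y)\|^2$. Then
\[
\|a\|^2=\langle\Pi(a-y),u\rangle+\langle y,u\rangle\le V^{1/2}e^{-k/2}\|a\| .
\]
Thus $\operatorname{Cov}(Z_{B'}|Z_A)\succeq e^k\Id$, and $\Phi(B|A)\ge\Phi(B'|A)\ge dk/2\ge\Psi(b)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ind}}\label{app:ind}
For an admissible $g$, call $n\in\Omega$ a \emph{pin} if $q(g[n])\in\mathcal V$. The \emph{pin pattern} on a block lists its pins and their cells. There are at most $(m|\Omega|)^b$ pin patterns with $b$ pins. A pin pattern is also determined by $2m|\Omega|$ comparisons with breakpoints. By Lemma~\ref{lem:dim}(a) with $\tau=L$, the number of pin patterns with $b$ pins is thus at most $e^{H(b)}$, where
\begin{equation}\label{eq:pins}
H(b)=c\min(b,L)\log L .
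\end{equation}
A block is \emph{heavy} for $g$ if it has at least $b^*=\lceil\beta^2m\rceil$ pins, and \emph{light} otherwise.

Step 1 shows that an accepted function is close to $f$ along a stretch of heavy blocks. Steps 2 and 3 exclude light blocks near the origin. Step 4 reduces the error from $O(1)$ to $O(1/L)$. The parameters are fixed in the order $(\eta,\tau_0)$, $\beta$, $\gamma_1$, $\gamma$.

\medskip\noindent\emph{Step 1: Heavy stretches.}
Let $\ell=\lceil\log^2L\rceil$. We claim that there is a constant $K_0\ge1$ such that the following holds outside a negligible event. If $g$ is accepted and $2\ell+1$ consecutive blocks in $\Omega$ are heavy, then $|g-f|\le K_0$ on the time interval of length $m/L$ occupied by the middle block.

Let $\eta$ be a small constant and $\tau_0$ a large one. Let $\tau$ range over the numbers $2^{-i}\eta L\ge\tau_0$, $i\ge0$. Let $I\subset\Omega$ be the set of samples in a time interval of length $\tau$. We attach \emph{centers} to each such pair $(\tau,I)$. If $\tau<\eta L$, the only center is $f$. If $\tau=\eta L$, consider the blocks in $\Omega$ that meet the time neighborhood of $I$ of radius $(R+2)L$. For each joint pin pattern on these blocks, choose as a center one admissible function that has it. By \eqref{eq:pins}, there are at most $\exp(c_\beta L\log L)$ centers.

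Consider the patterns on $I$ of admissible functions that lie within $4^{c_0\tau}$ of a center on $I$. For each center, these patterns are determined by at most $cL^24^{c_0\tau}$ comparisons. By Lemma~\ref{lem:dim}(a), their total number is at most $e^{x-3LR}$, where
\[
\frac{x}{\tau L}\le\frac{c(\tau+\log L)}{\tau\log(eL/\tau)}+\frac{3R}{\tau}+o(1)\le\frac{c}{\log(1/\eta)}+\frac{c}{\tau_0}+o(1).
\]
Here we used $\log L\le\log(eL/\tau)+\tau$. Apply Lemma~\ref{lem:prob}(a) to all these patterns and all the polynomially many pairs $(\tau,I)$. Outside a negligible event, an accepted function with such a pattern shares its cell with $f$ at $a$ samples of $I$, where
\[
R_L(|I|-a)\le\kappa\big(\sqrt{L|I|}+L\big)+c\big(\sqrt{|I|x}+x\big).
\]
Choose $\eta$ and $\tau_0$, independently of $\beta$, so that this forces $a\ge\tau L/2$. At these samples $|g-f|\le2$. Lemma~\ref{lem:remez} with $\epsilon=1/2$ now gives
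\begin{equation}\label{eq:halve}
|g(t_0)-f(t_0)|\le4^{c_0\tau/2},
\end{equation}
provided that the accepted function $g$ is within $4^{c_0\tau}$ of a center on every such $I$ within distance $(R+2)L$ of $t_0$.

Now take $I$ inside a heavy stretch, at distance at least $cL$ from its ends, with $\tau=\eta L$. Let $g_0$ be the center with the same pin pattern as $g$. Then $|g-g_0|\le2$ at the pins, and every interval of length $2m/L$ contains a whole block. Lemma~\ref{lem:remez}, with this length and $\epsilon=\beta^2/2$, gives $|g-g_0|\le(2/\beta^2)^{3c_0\beta L}$ on $I$. This is at most $4^{c_0\eta L}$ if
\begin{equation}\label{eq:beta1}
3\beta\log(2/\beta^2)\le\eta ,
\end{equation}
which we assume. So \eqref{eq:halve} holds for $\tau=\eta L$ in the interior of the stretch. It is exactly the hypothesis needed for $\tau/2$ with center $f$, and we iterate. There are $O(\log L)$ iterations, and each removes $O(L)$ time units from the ends. This is fewer than $\ell$ blocks in total. The claim follows with $K_0=4^{c_0\tau_0}$.

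\medskip\noindent\emph{Step 2: Counting the competitors.}
Let $I\subset[-N/2,N/2]$ be an interval of whole blocks, and let $I^+$ be the set of samples within $2L^4$ indices of $I$. Suppose that an accepted $g$ has $\nu\ge1$ light blocks in $I$, which form $\rho$ maximal runs. Define three sets:
\begin{itemize}
\item $U$ is the union of the blocks at most $\ell$ blocks away from one of these light blocks.
\item $S$ is the set of samples in $U$ that are not pins.
\item $\Gamma$ is the set of samples within $3L^4$ indices of an endpoint of $I$, if some light block meets that set. Otherwise $\Gamma=\emptyset$.
\end{itemize}
Let $b_J$ be the number of pins in a block $J$. The set $U$ has at most $\rho$ components, and
\begin{equation}\label{eq:sizes}
|S|\ge\nu m/2,\qquad|U|\le(\nu+2\ell\rho)m .
\end{equation}
No sample of $I^+\setminus(U\cup\Gamma)$ is within $\ell$ blocks of a light block. By Step 1,
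\begin{equation}\label{eq:quiet}
|g[n]-f[n]|\le K_0\qquad\text{for }n\in I^+\setminus(U\cup\Gamma).
\end{equation}

A \emph{configuration} consists of $I$, a nonempty set of blocks in $I$ marked as light, the pin patterns on the resulting $U$, the choice of $\Gamma$, and the full pattern on $\Gamma$. Its \emph{class} is the set of admissible functions that have these patterns and satisfy \eqref{eq:quiet}. Classes do not depend on the labels or the noise. We bound the number $\mathcal N$ of patterns of a nonempty class on $S$.

Take a function $\chi$ of type $\pi/L$ with $0\le\chi\le1$, $\chi\ge1-\delta$ on $U$, and $\|\chi\|_{\mathbb Z\setminus I^+}\le\delta$. To obtain it, extend $I$ by $L^4$ samples on each side. Then convolve the indicator of the corresponding time interval with the normalized kernel $\sinc(t/(kL))^k$, where $k=2\lceil4LR\rceil$.

Fix $g_0$ in the class. For any other member $g$, put $u=(g-g_0)\chi$. Its sample sequence lies in the range of $\Pi$ and differs from $g-g_0$ by at most $1$ on $S$. On $I^+\setminus S$ we have $|u|\le2K_0$. Together with \eqref{eq:class}, this gives
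\[
\|u\|_{S^c}^2\le M^2,\qquad\|u\|^2\le c_\beta\sigma^2|U| .
\]
Let $\mu_j$ be the eigenvalues of $\Pi_S$. Let $a_j$ be the coefficients of $u$ along the corresponding orthonormal eigenvectors of $\Pi1_S\Pi$. In the eigenbasis of $\Pi_S$, the vector $u|_S$ has coordinates $a_j\sqrt{\mu_j}$, and
\[
\sum_ja_j^2\Big(\frac1{L\sigma^2}+\frac{1-\mu_j}{M^2}\Big)\le\frac{\|u\|^2}{L\sigma^2}+\frac{\|u\|_{S^c}^2}{M^2}\le c_\beta\frac{|U|}L=:r^2 .
\]
So $u|_S$ lies in an ellipsoid of radius $r$ whose matrix $\Sigma$ has the eigenvalues $M^2s\mu_j/(1+s(1-\mu_j))$. Since $(\Id+s\Pi)^{-1}=\Id-\frac{s}{1+s}\Pi$, we have $\operatorname{Cov}(Z_S|Z_{S^c})=(\Id-\frac{s}{1+s}\Pi_S)^{-1}$. Hence
\begin{equation}\label{eq:det}
\det(\Id+\Sigma/L)\le\prod_j\frac{1+s}{1+s(1-\mu_j)}\Big(1+\frac{M^2\mu_j}{L}\Big)=e^{2\Phi(S|S^c)}\prod_j\Big(1+\frac{M^2\mu_j}L\Big).
\end{equation}

Lemma~\ref{lem:dim}(b), applied to each component of $U$, gives an approximating space of dimension
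\begin{equation}\label{eq:D}
D\le(1+1/\log L)|U|/L+c\rho L\log L .
\end{equation}
A unit vector in the range of $\Pi$ is the sample sequence of a function bounded by $1$, so the same space approximates it. By the min-max principle, all but $D$ of the $\mu_j$ are at most $|S|\delta^4$. The last product in \eqref{eq:det} is therefore at most $2(2M^2/L)^D$. Lemma~\ref{lem:count} yields
\begin{equation}\label{eq:N0}
\log\mathcal N\le\Phi(S|S^c)+D\log(30\sqrt LM)+c_\beta|U|/L .
\end{equation}

For $n\notin S$, define
\[
e_n=\Phi\big(\{n\}\,\big|\,\{n':n'<n\}\setminus S\big)-\Phi_0\ge0,\qquad\Delta=\sum_{n\in U\setminus S}e_n .
\]
Let $A$ be the set of samples before $I^+$, and let $B=I^+\setminus S$. By the chain rule,
\[
\Phi(S|S^c)\le\Phi(S|A\cup B)=\Phi(I^+|A)-\Phi(B|A)=\Phi_0|S|-\sum_{n\in B}e_n\le\Phi_0|S|-\Delta .
\]
Insert this, \eqref{eq:szego}, and \eqref{eq:D} into \eqref{eq:N0}, and write $|U|=|S|+\sum_Jb_J$. In the coefficient of $|S|/L$, the terms $\log(\sqrt L\sigma/M)$ and $\log(\sqrt LM)$ add up to $LR-\gamma$ by \eqref{eq:scale}. Thus
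\begin{equation}\label{eq:N}
\log\mathcal N\le\Big(R-\frac\gamma L\Big)|S|-\Delta+c_\beta\frac{|U|}L+\frac{c\log L}{L}\sum_{J\subset U}b_J+c\rho L\log^2L .
\end{equation}

\medskip\noindent\emph{Step 3: Excluding light blocks.}
Give a configuration the weight
\[
\mathcal H=\sum_{J\subset U}\big(H(b_J)+15\log L\big)+cL|\Gamma| .
\]
The sum of $e^{-\mathcal H}$ over all configurations is at most $L^c$. Indeed, there are polynomially many choices of $I$ and $\Gamma$, and at most $e^{cL|\Gamma|}$ patterns on $\Gamma$. Each of the at most $L^{10}$ blocks either lies outside $U$, or carries a mark or no mark together with a pin pattern. By \eqref{eq:pins}, it contributes a factor of at most $1+2(m+1)L^{-15}$.

Write $\iota_n=\iota(X_{q(g[n])},Y_n)$. The patterns on $S$ avoid $\mathcal V$. By Lemma~\ref{lem:prob}(b), outside a negligible event, every member of every class satisfies
\begin{equation}\label{eq:free}
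\sum_{n\in S}\iota_n\le\log\mathcal N+\mathcal H+3LR+c .
\end{equation}
Next apply Lemma~\ref{lem:prob}(a) with $x=cL\log L$ to all pin patterns of all blocks, and combine it with the bound $\iota\le c$. Outside a negligible event,
\begin{equation}\label{eq:pinned}
\sum_{n\in J\setminus S}\iota_n\le R_Lb_J+c\min(b_J,L^{3/2}\log L)\qquad\text{for every block }J\subset U .
\end{equation}
On the other hand, let $g$ be accepted and apply \eqref{eq:test} to the components of $U$. For any $\gamma_1>0$, the arithmetic-geometric mean inequality gives
\begin{equation}\label{eq:lower}
\sum_{n\in U}\iota_n\ge R_L|U|-\gamma_1\frac{|U|}L-\rho\Big(\frac{\kappa^2L^2}{4\gamma_1}+\kappa L\Big).
\end{equation}
We combine \eqref{eq:N}--\eqref{eq:lower}, using $R_L\ge R-2/L$ and $|U|\ge m$. The result is
\begin{equation}\label{eq:balance}
\gamma\frac{|S|}L+\Delta\le(\gamma_1+c_\beta)\frac{|U|}L+\rho\Big(\frac{\kappa^2}{4\gamma_1}+o(1)\Big)L^2+\sum_{J\subset U}\Theta(b_J)+cL|\Gamma| ,
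\end{equation}
where
\[
\Theta(b)=c\min(b,L^{3/2}\log L)+c\min(b,L)\log L .
\]

We now show that $\Delta$ pays for the terms $\Theta(b_J)$ with a surplus. The constants in $\Theta$ do not depend on $\beta$. We can therefore fix $\beta$ so small that \eqref{eq:beta1} holds and, for large $L$,
\begin{equation}\label{eq:beta2}
Rb+\Theta(b)\le\Psi(b)/8\qquad\text{for }0\le b\le b^* .
\end{equation}
To see this, note that the first expression in $\Psi$ dominates $b\log L$. The second dominates $L\log L$. Since $m/b\ge1/(2\beta^2)$, its ratio to $b$ is at least $1/(100\beta\log(11/\beta^2))$, which tends to infinity as $\beta\to0$. With this choice, $\Psi(b^*)\ge L^2/c_\beta$.

Consider a run $J_1,\dots,J_k$ of light blocks that is followed by a heavy block $J_{k+1}$. Let $B_i$ be the set of pins in $J_i$ for $i\le k$, and let $B_{k+1}$ consist of the first $b^*$ pins of $J_{k+1}$. Put $b_i=|B_i|$, and let $A_i$ be the set of samples before $J_i$. By the chain rule and Lemma~\ref{lem:gap},
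\[
\sum_{n\in B_i\cup B_{i+1}}(e_n+\Phi_0)=\Phi(B_i\cup B_{i+1}|A_i\setminus S)\ge\Phi(B_{i+1}|A_i)\ge\Psi(b_{i+1}).
\]
Sum over $i\le k$. Each $e_n$ appears at most twice, and $\Phi_0\le R$. Hence
\[
\sum_{n\in B_1\cup\dots\cup B_{k+1}}e_n-\sum_{i=1}^k\Theta(b_i)\ge\frac12\sum_{i=2}^{k+1}\Psi(b_i)-\sum_{i=1}^{k+1}\big(Rb_i+\Theta(b_i)\big)\ge\frac14\Psi(b^*).
\]
The last step uses \eqref{eq:beta2} and $Rb_1+\Theta(b_1)\le Rb^*+\Theta(b^*)$.

Different runs use disjoint sets of pins. Only the last run can lack a heavy successor, and only if $\Gamma\ne\emptyset$. For that run, the same computation with $B_{k+1}=\emptyset$ loses $O(L^2)$, which is absorbed in $cL|\Gamma|$. The remaining blocks of $U$ number at most $2\ell\rho$, and their terms $\Theta(b_J)$ sum to $\rho\cdot o(L^2)$. With \eqref{eq:sizes}, inequality \eqref{eq:balance} becomes
\[
\frac{\gamma\nu m}{2L}+\frac{\rho\,\Psi(b^*)}4\le(\gamma_1+c_\beta)\frac{\nu m}L+\rho\Big(\frac{\kappa^2}{4\gamma_1}+o(1)\Big)L^2+cL|\Gamma| .
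\]
Fix $\gamma_1$ so large that $\kappa^2L^2/(4\gamma_1)\le\Psi(b^*)/8$, and then set $\gamma=2(\gamma_1+c_\beta+1)$. We obtain
\begin{equation}\label{eq:few}
\nu\le c_\beta|\Gamma| .
\end{equation}
Outside one negligible event, this holds for all accepted $g$ and all $I$.

First take for $I$ all the blocks in $[-N/2,N/2]$. By \eqref{eq:few}, at most $c_\beta L^4$ of them are light. Since $N=\lfloor L^{10}\rfloor$, each of the ranges $[N/4,N/3]$ and $[-N/3,-N/4]$ contains a block boundary with no light block within $4L^4$ indices. Now take these two boundaries as the endpoints of $I$. Then $\Gamma=\emptyset$, so $I$ contains no light block. By Step 1 and Lemma~\ref{lem:prob}, outside a negligible event,
\begin{equation}\label{eq:coarse}
f\text{ is accepted, and every accepted }g\text{ satisfies }|g(t)-f(t)|\le K_0\text{ for }|t|\le L^8 .
\end{equation}

\medskip\noindent\emph{Step 4: Local refinement.}
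We now average over the breakpoints as well. For $|x|\le K_0$, put
\[
\xi_n(x)=\Lambda(X_{q(f[n]+x)},Y_n)-\Lambda(X_{q_n},Y_n).
\]
These processes are bounded by $c$. By \eqref{eq:sep}, they are independent for $n\in\Omega\setminus\mathcal E$, since they involve disjoint sets of breakpoints and labels.

A breakpoint separates $f[n]$ from $f[n]+x$ with probability between $\min(|x|,1)/2$ and $|x|$. If none does, then $\xi_n(x)=0$. If one does and $n\notin\mathcal E$, the conditional mean of $\xi_n(x)$ is $1-\E\Lambda(X,Y)$. This is minus the chi-square divergence between the law of $(X,Y)$ and the product of its marginals, and it is negative because $R>0$. So $\E\xi_n(x)\le-2a|x|$ for a constant $a>0$.

Let $\bar\xi_n$ be the supremum of $\xi_n(x')$ over $|x'|\le K_0$ with $|x'-x|\le\epsilon$. It differs from $\xi_n(x)$ with probability at most $2\epsilon$. Hence $\E\bar\xi_n\le-2a|x|+c\epsilon$ and $\E\bar\xi_n^2\le c(|x|+\epsilon)$. For a small constant $z>0$, it follows that
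\begin{equation}\label{eq:mgf}
\E\exp\big(z(\bar\xi_n+a|x|)\big)\le e^{c\epsilon}.
\end{equation}

Fix a kernel $\varphi$ whose Fourier transform equals $1$ on $[-2\pi,2\pi]$ and vanishes outside $[-3\pi,3\pi]$, and for which $|\varphi(t)|+|\varphi'(t)|\le ce^{-2\sqrt{|t|}}$. A Gevrey cutoff of order less than two gives such a kernel. Every bounded $h$ of type $\pi(1+1/L)$ satisfies $h(t)=L^{-1}\sum_nh[n]\varphi(t-n/L)$. Therefore
\begin{equation}\label{eq:max}
\sup_{[j,j+1]}(|h|+|h'|)\le ch_j^*,\qquad h_j^*:=\frac1L\sum_{n\in\mathbb Z}|h[n]|\,e^{-2\sqrt{|n/L-j|}} .
\end{equation}

Fix $\varepsilon>0$ and $|j|\le L^4$. We claim that there is a random variable $\zeta_j\ge0$, with second moment bounded independently of $j$ and $L$, such that
\begin{equation}\label{eq:local}
\sum_{n\in T_j}\big(\xi_n(h[n])+a|h[n]|\big)\le\varepsilon Lh_j^*+\zeta_j
\end{equation}
for all such $h$ with $|h|\le K_0$ on $[j,j+1]$.

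The indices in $\mathcal E$ add at most $c$, so we omit them. Sort the functions into shells $2^{i-1}<Lh_j^*\le2^i$ for $i\ge1$, with $Lh_j^*\le1$ as shell $0$. By \eqref{eq:max}, shell $i$ contains a net of radius $\varepsilon'2^i/L$ in the maximum norm on $[j,j+1]$, whose size $n_0$ depends only on $\varepsilon'$. Apply \eqref{eq:mgf} and Markov's inequality at each point of the net. The probability that the left side of \eqref{eq:local} exceeds $\varepsilon2^{i-1}+y$ somewhere in shell $i$ is at most
\[
n_0\exp\big(c\varepsilon'2^i-z\varepsilon2^{i-1}-zy\big).
\]
For small $\varepsilon'$, the sum over $i$ is at most a constant times $e^{-zy}$. This proves the claim.

Finally, assume \eqref{eq:coarse} and let $h=\hat f-f$. Put $V=\sum_{|j|\le L^4}w_j\sum_{n\in T_j}|h[n]|$. We have $w_je^{-2\sqrt{|t-j|}}\le e^{-\sqrt{|t|}}e^{-\sqrt{|t-j|}}$ and $\|h\|_\infty\le2e^{LR}$. The samples with $|n/L|\ge L^4$ have total weight at most $L^ce^{-L^2}$. Hence
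\[
L\sum_{|j|\le L^4}w_jh_j^*\le cV+1 .
\]
Since $f$ is accepted, the score \eqref{eq:score} of $\hat f$ is at least that of $f$. Summing \eqref{eq:local} with the weights $w_j$ therefore gives
\[
aV\le\varepsilon(cV+1)+\sum_jw_j\zeta_j .
\]
Choose $\varepsilon$ with $c\varepsilon\le a/2$. Then $V\le c(1+\sum_jw_j\zeta_j)$. The right side has a bounded second moment because the weights are summable. By \eqref{eq:max},
\[
\sup_{[0,1]}|h|\le ch_0^*\le c(V+1)/L .
\]
The event on which \eqref{eq:coarse} fails contributes $o(L^{-2})$ to the MSE. This proves Theorem~\ref{thm:ind}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:mod}}\label{app:mod}
Let $P_a$ be the law of $\mathcal M_\lambda(af(0))$, which is a wrapped Gaussian. The family extends weakly continuously to $a\in[0,\infty]$, with $P_0$ a point mass and $P_\infty$ uniform. Smith \cite{smith} proved that, for the Gaussian channel with inputs in $[-\lambda,\lambda]$, the function $\MI$ is weakly continuous and has a unique maximizer, which is finitely supported. We have $\MI(P_0)=0$, and every other $P_a$ has a density. By compactness,
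\[
C_{\rm mod}:=\max_{a\in[0,\infty]}\MI(P_a)<C .
\]
Theorem~\ref{thm:main}(a) gives the bound on the MSE.

The Fourier series of $x^2$ on $[-\lambda,\lambda]$ shows that
\[
\int x^2P_a(dx)=\frac{\lambda^2}3+\frac{4\lambda^2}{\pi^2}\sum_{k\ge1}\frac{(-1)^k}{k^2}e^{-(k\pi a\sigma/\lambda)^2/2}\le\frac{\lambda^2}3,
\]
because the series alternates, starts with a negative term, and has terms of decreasing size. The capacity of the Gaussian channel with input power $\lambda^2/3$ now bounds $C_{\rm mod}$.\hfill$\square$

\end{document}
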